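# How Much Heavier Can More Data Make the Tails of Offline Stochastic Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline (multi-pass) stochastic gradient descent (SGD) is known to approximate the heavy tails of online SGD, and experiments suggest that its tails become heavier as the training set grows. We ask how large this effect can be: if least-squares SGD has tail index above $s$ on each of two datasets, how small can the index be on their union? We show that it is never below $2\lfloor s/2\rfloor$, and that this bound is exact for every $s<6$. Merging a dataset with a rotated copy of itself can take the index from almost 6 to almost 4, from almost 4 to almost 2, or from almost 2 to divergence. To achieve this, we construct families of subgroups whose overlap increases sharply under translation. The same construction answers, for exponents below 6, a question of Bonami and Révész on positive definite trigonometric polynomials. Finally, we show that some loss can occur at every exponent that is not an even integer, and that strongly convex losses admit no lower bound at all.

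## 1 Introduction

Given a loss $f$ and a dataset $\mathcal D=\{Z_1,\dots,Z_n\}$, a standard way to fit a parameter $x\in\mathbb R^d$ is to minimize the empirical risk $n^{-1}\sum_i f(x,Z_i)$ by *offline* SGD:
$$X_{k+1}=X_k-\eta\nabla f(X_k,Z_{i_{k+1}}). \tag{1}$$
Here $\eta>0$ is the step size, and the indices $i_k$ are independent and uniform on $\{1,\dots,n\}$. *Online* SGD instead draws a fresh point from the population at each step.

Even for least squares with Gaussian data, the stationary distribution of online SGD can have a power-law tail [GŞZ21, HM21]. Its exponent, the *tail index*, has mainly been studied as a function of the step size and the batch size [GŞZ21, DM24].

Pavasovic, Durmus and Şimşekli [PDŞ23] turned to the role of the training set. They proved that offline SGD reproduces the online tail probability at level $t$ up to an error $\varepsilon_n/t$, where $\varepsilon_n\to0$. They also observed heavier tails for larger $n$, and compared tail indices estimated on 25%, 50%, 75% and 100% of a dataset. Their bounds concern large random samples, and the error term hides the far tail. They therefore leave open how the tail on a dataset is related to the tails on its parts.

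**Main question and contributions.** Write $\alpha(\mathcal D)$ for the tail index of (1) with the quadratic loss. We study
$$\Psi(s):=\inf\{\alpha(\mathcal D\cup\mathcal D'):\ \alpha(\mathcal D)>s,\ \alpha(\mathcal D')>s\}, \tag{2}$$
where the infimum is over all dimensions and datasets, with the same step size throughout.

One might expect $\Psi(s)=s$, which is what happens in dimension one. One might also expect $\Psi(s)=0$, since switching between stable linear systems can be unstable. Our main result is that
$$\Psi(s)\ge2\lfloor s/2\rfloor\quad\text{for all }s>0,\qquad\text{with equality for all }s<6.$$
Thus an index of $4.01$ on both parts guarantees a finite fourth moment on the union. An index of $3.99$ does not even guarantee a finite moment of order $2.01$. For $s>6$ we prove that $\Psi(s)<s$ whenever $s$ is not an even integer, but we do not determine its value.

The lower bound is a short consequence of a known formula for even moments of random matrix products [Pro97, BN05, MY21]. The work lies in showing that it is sharp.

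Sharpness is related to the Hardy–Littlewood majorant problem [HL35]. For trigonometric polynomials with $|\hat G_1|=\hat G_0$, one has $\|G_1\|_q\le\|G_0\|_q$ when $q$ is even. For other $q$, this fails by arbitrarily large factors [Bac73]; see [GR04, MS09] for quantitative results. We need a much stronger failure, in which $\|G_1\|_p/\|G_0\|_q$ is unbounded with $p$ just above one even integer and $q$ just below the next. The closest result we know is that of Bonami and Révész [BR08], who obtained this below 2. Above 2 they needed $p$ sufficiently close to $q$, and they left the full range open. We obtain the full range on $(2,4)$ and $(4,6)$.

## 2 Preliminaries and Technical Background

### 2.1 Notation and preliminary definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_s$ for the $L^s$ norm on a probability space. Finite sets and the circle $\mathbb T=\mathbb R/\mathbb Z$ carry their uniform measures, and $\mathrm e(x)=e^{2\pi ix}$.

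A dataset is a finite multiset of points $(a,y)\in\mathbb R^d\times\mathbb R$, and unions count multiplicities. For an orthogonal matrix $O$, we let $O\mathcal D=\{(Oa,y):(a,y)\in\mathcal D\}$.

Except in Section 3.2, the loss is $f(x,(a,y))=\frac12(\langle a,x\rangle-y)^2$. Rescaling the data by $\sqrt\eta$ lets us take $\eta=1$. The update associated with $(a,y)$ is then
$$x\mapsto M_ax+ya,\qquad M_a:=I-aa^\top.$$
A dataset is *non-degenerate* if no proper affine subspace is mapped into itself by all of its updates. This property passes to rotations and to larger datasets.

### 2.2 Heavy tails in offline SGD

Let $\Pi_k=M_{a_k}\cdots M_{a_1}$, where the $a_i$ are i.i.d. with law $\mu$. By submultiplicativity,
$$\kappa_s(\mu):=\lim_{k\to\infty}(\mathbb E\|\Pi_k\|^s)^{1/k}=\inf_{k\ge1}(\mathbb E\|\Pi_k\|^s)^{1/k}.$$
We write $\kappa_s(\mathcal D)$ when $\mu$ is the empirical law of the features of $\mathcal D$.

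**Definition 1.** The tail index of $\mathcal D$ is $\alpha(\mathcal D):=\sup\{s>0:\kappa_s(\mathcal D)<1\}$, with $\sup\emptyset=0$.

Jensen's inequality and the continuity of $s\mapsto\mathbb E\|\Pi_k\|^s$ show that $\kappa_s(\mathcal D)<1$ exactly when $0<s<\alpha(\mathcal D)$. Since $M_{Oa}=OM_aO^\top$, we have $\alpha(O\mathcal D)=\alpha(\mathcal D)$. The following standard fact justifies the name.

**Proposition 1.** *Let $\mathcal D$ be non-degenerate and let $s>0$. Then (1) has a stationary distribution with finite $s$-th moment if and only if $s<\alpha(\mathcal D)$.*

Finite datasets can have a finite index [HM21, DM24]. Indeed, drawing one feature $a$ repeatedly gives $\kappa_s(\mathcal D)\ge|1-\|a\|^2|^s/n$, so one feature with $\|a\|^2>2$ suffices. Under invertibility, irreducibility and proximality conditions, the index is the exponent of an exact power law [GL16, DM24].

### 2.3 A question of Bonami and Révész

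We say that $(p,q)$ has *property (W)* if the following holds. For every non-empty symmetric open set $E\subset\mathbb T$ and every $\varepsilon>0$, some non-zero trigonometric polynomial $\Phi$ with non-negative coefficients satisfies
$$\|\Phi\,\mathbf 1_{\mathbb T\setminus E}\|_q\le\varepsilon\|\Phi\|_p .$$

**Theorem 1** ([BR08, Theorem 7]). *If $q>0$ is not an even integer, there is $p_0(q)<q$ such that (W) holds for $p_0(q)<p<q$. For $q<2$, one can take $p_0(q)=0$.*

A theorem of Wiener forces $p_0(q)\ge2\lfloor q/2\rfloor$. Bonami and Révész ask whether one can take equality for $q>2$.

## 3 Main results

### 3.1 Quadratic objectives

We now state our main result. All proofs are in the appendix.

**Theorem 2.**

*(a) Let $m\ge1$ be an integer. If $\alpha(\mathcal D)>2m$ and $\alpha(\mathcal D')>2m$, then $\alpha(\mathcal D\cup\mathcal D')>2m$.*

*(b) Let $m\in\{1,2\}$ and $2m<p<q<2m+2$. In some dimension, there are a non-degenerate dataset $\mathcal D$ and an orthogonal matrix $O$ such that*
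$$\alpha(\mathcal D)=\alpha(O\mathcal D)>q,\qquad\alpha(\mathcal D\cup O\mathcal D)<p.$$

*(c) Let $q<2$. In some dimension, there are a non-degenerate dataset $\mathcal D$ and an orthogonal matrix $O$ such that $\alpha(\mathcal D)=\alpha(O\mathcal D)>q$, while SGD on $\mathcal D\cup O\mathcal D$ has a positive Lyapunov exponent and no stationary distribution.*

*Consequently, $\Psi(s)\ge2\lfloor s/2\rfloor$ for all $s>0$, with equality for $s<6$.*

By induction, part (a) holds for any number of datasets, so repeated merging never crosses an even integer. In particular, finite variance on each non-degenerate part guarantees that SGD on the union has a stationary distribution. Part (c) shows that no lower moment gives this guarantee. The inequalities behind (b) and (c) are strict, so the bounds on the indices survive small perturbations of the features.

The main step towards (b) is the following statement about finite groups, which may be useful elsewhere.

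**Theorem 3.** *Let $m\in\{1,2\}$, $m<\beta<\gamma<m+1$ and $K>0$. There are an integer $N$, a finite family of subgroups $(H_t)_{t\in T}$ of $\Gamma=(\mathbb Z/N\mathbb Z)^{m+1}$, and elements $c_t\in\Gamma$ such that*
$$S_0:=\sum_{t\in T}\mathbf 1_{H_t}\quad\text{and}\quad S_1:=\sum_{t\in T}\mathbf 1_{c_t+H_t}\qquad\text{satisfy}\qquad\|S_1\|_\beta\ge K\|S_0\|_\gamma .$$

An intersection of cosets is either empty or a coset of the intersection. Translation therefore never increases an integer moment of the overlap. Theorem 3 says that nothing more can be deduced between 1 and 2, or between 2 and 3.

To pass to SGD, we use the cosets as coordinates and attach random signs. Inner products within $\mathcal D$ then have size $\sqrt{S_0}$, while those between $\mathcal D$ and $O\mathcal D$ have size $\sqrt{S_1}$. The same device settles the first two open cases of the question in Section 2.3.

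**Corollary 1.** *Let $2<p<q<4$ or $4<p<q<6$. The ratio $\|G_1\|_p/\|G_0\|_q$ is unbounded over trigonometric polynomials on $\mathbb T$ with $|\hat G_1|=\hat G_0$, and (W) holds. Hence one can take $p_0(q)=2\lfloor q/2\rfloor$ in Theorem 1 for all $q<6$.*

These constructions use high dimension. The next result shows that a strict loss already occurs in the plane, at every exponent not protected by Theorem 2(a).

**Theorem 4.** *If $s>0$ is not an even integer, there are a non-degenerate dataset $\mathcal D$ with $d=2$ and a rotation $O$ such that*
$$\alpha(\mathcal D\cup O\mathcal D)<s<\alpha(\mathcal D).$$

The proof of Theorem 2(a) also applies to the i.i.d. datasets of [PDŞ23].

**Proposition 2.** *Let $m\geq1$ be an integer, and let $\mathcal D_n$ have $n$ i.i.d. features with law $\mu$, where $\int\|a\|^{4m}\,d\mu<\infty$. Then $\mathbb E\,\kappa_{2m}(\mathcal D_n)$ is non-increasing in $n$ and converges to the online value $\kappa_{2m}(\mu)$.*

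Measured by the average growth rate of even moments, more data therefore makes the tails *lighter*. This does not contradict the histograms of [PDŞ23], which describe moderate values of $t$.

### 3.2 Strongly convex objectives

The other setting of [PDŞ23] is that of strongly convex losses. Here Theorem 2(a) has no analogue.

**Proposition 3.** *Let $\alpha>0$, $\Lambda=2^{1/\alpha}$, $d=\eta=1$, and*
$$f(x,z)=\tfrac12(x-z)^2+\tfrac\Lambda2\max(-zx,0)^2,\qquad z\in\{-1,1\}.$$
*On each of the datasets $\{1\}$ and $\{-1\}$, SGD reaches the minimizer in two steps. On their union, the stationary distribution satisfies $\mathbb P(|X|>t)\asymp t^{-\alpha}$ as $t\to\infty$.*

## 4 An example

The following instance of Theorem 4 can be checked by hand. Let $d=2$. For $j=1,2$, take the feature $4e_j$ once and the feature $e_j$ fifteen times. Let $\mathcal D$ contain each of these with both labels $\pm1$.

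The matrices are diagonal. A given coordinate is multiplied by $-15$, $0$ or $1$, with probabilities $1/32$, $15/32$ and $1/2$. Hence
$$\kappa_s(\mathcal D)=\frac{15^s+16}{32},\qquad\alpha(\mathcal D)=\frac{\log16}{\log15}>1.$$

Let $O$ be the rotation by $\pi/4$, and let $v$ run over $e_1,e_2,Oe_1,Oe_2$. For a unit vector $x$, we have $\sum_v\langle v,x\rangle^2=2$. We also have $\sum_v|\langle v,x\rangle|\ge1+\sqrt2$, since this sum is concave in the angle of $x$ between consecutive multiples of $\pi/4$. Moreover, $\|M_{4v}x\|\ge15|\langle v,x\rangle|$ and $\|M_vx\|\ge1-\langle v,x\rangle^2$. On the union, therefore,
$$\mathbb E\|M_ax\|\ge1+\frac{15(1+\sqrt2)-4-30}{64}>1.$$
SGD thus has a stationary distribution with finite mean on $\mathcal D$ and on $O\mathcal D$, but not on $\mathcal D\cup O\mathcal D$.

## 5 Conclusion

We related the tail index of offline SGD on a dataset to the indices on its parts. For least squares, merging preserves even moments and no others. Below 6, the index can fall arbitrarily close to the nearest even integer beneath it.

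**Limitations.** For $s>6$ not an even integer, we only prove $2\lfloor s/2\rfloor\le\Psi(s)<s$. Our construction uses the fact that, over a large prime field, the number of roots of a random polynomial of degree 1 or 2 takes essentially one non-zero value. This fails from degree 3 on. In addition, our examples are worst-case, and we only treat batch size one.

---

# Appendix

The appendix has three parts:

- Section A states the published results that we use.
- Section B reduces the construction of datasets to two inequalities on the sphere.
- Section C contains the proofs.

## A Additional Technical Background

**Lemma 1** ([BP92, Theorem 2.5]). *Consider an i.i.d. affine recursion with bounded coefficients and no proper invariant affine subspace, and let $\Pi_k$ be the product of its first $k$ linear parts. The recursion has a stationary distribution if and only if its Lyapunov exponent $\lim_k k^{-1}\mathbb E\log\|\Pi_k\|$ is negative. In that case, $\Pi_k\to0$ almost surely.*

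**Lemma 2** (Khintchine). *Let $s\ge2$, and let $\sigma_1,\dots,\sigma_n$ be independent and uniform, either on $\{\pm1\}$ or on the unit circle. Then $\sqrt n\le\|\sum_i\sigma_i\|_s\le C_s\sqrt n$.*

**Lemma 3** ([Ros70]). *For $\gamma\ge1$ and independent non-negative random variables $Y_i$,*
$$\mathbb E\Big(\sum_iY_i\Big)^\gamma\le C_\gamma\Big[\Big(\sum_i\mathbb EY_i\Big)^\gamma+\sum_i\mathbb EY_i^\gamma\Big].$$

**Lemma 4** ([Kas77]; see [Bal97, Lecture 4]). *There is $c>0$ such that, for every $d$, some orthogonal matrix $O$ satisfies*
$$\max\Big(\sum_j|\langle e_j,x\rangle|,\ \sum_j|\langle Oe_j,x\rangle|\Big)\ge c\sqrt d\,\|x\|\qquad\text{for all }x\in\mathbb R^d.$$

## B Technical Lemmas

Let $\mathcal H_s$ be the set of continuous functions $W$ on $\mathbb R^d$ that are positive away from $0$ and satisfy $W(tx)=|t|^sW(x)$ for $t\in\mathbb R$. For a finite multiset $\mathcal U$ of features, put
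$$P_{\mathcal U}W(x):=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}W(M_ux).$$
For a dataset $\mathcal D$, we define $P_{\mathcal D}$ through its features.

**Lemma 5.** *Let $W\in\mathcal H_s$. If $P_{\mathcal D}W<W$ on the unit sphere, then $\alpha(\mathcal D)>s$. If $P_{\mathcal D}W>W$ on the unit sphere, then $\alpha(\mathcal D)<s$.*

*Proof.* In the first case, compactness gives $P_{\mathcal D}W\le\rho W$ for some $\rho<1$. Hence $\mathbb EW(\Pi_kx)\le\rho^kW(x)$. Since $W(x)\asymp\|x\|^s$, applying this to $e_1,\dots,e_d$ gives $\kappa_s\le\rho$.

In the second case, the same argument gives $\kappa_s>1$. For $s'<s$ we have $\kappa_s\le\kappa_{s'}\max_a\|M_a\|^{s-s'}$. Thus $\kappa_{s'}>1$ for some $s'<s$. ∎

All our datasets are obtained by *double labelling*: we take a multiset of features spanning $\mathbb R^d$, and use each feature with both labels $\pm1$. Such a dataset is non-degenerate. Indeed, the two updates with feature $a$ differ by $2a$, so the direction space of an invariant affine subspace contains every feature.

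The next lemma uses many small features to imitate weight decay of strength $\lambda$.

**Lemma 6.** *Let $\mathcal U$ be a finite multiset in $\mathbb R^d$, let $O$ be orthogonal, and let $\lambda,p,q>0$. Suppose that $W_0\in\mathcal H_q$ and $W_1\in\mathcal H_p$ satisfy, on the unit sphere,*
$$P_{\mathcal U}W_0<(1+\lambda q)W_0,\qquad P_{\mathcal U\cup O\mathcal U}W_1>(1+\lambda p)W_1. \tag{3}$$
*Then some non-degenerate dataset $\mathcal D$ in dimension $d$ has $\alpha(\mathcal D)>q$ and $\alpha(\mathcal D\cup O\mathcal D)<p$.*

*Proof.* The inequalities (3) survive uniform approximation of $W_0$ and $W_1$ on the sphere. We may therefore assume that both functions are $C^1$ away from $0$.

For an integer $J$, add to $\mathcal U$ exactly $J|\mathcal U|$ copies of $\sqrt{\lambda/J}\,e_j$ for each $j\le d$. Let $\mathcal D$ be the double labelling of these features. For $W\in\mathcal H_s$,
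$$(1+Jd)(P_{\mathcal D}W-W)(x)=(P_{\mathcal U}W-W)(x)+J\sum_{j=1}^d\Big[W\Big(x-\frac\lambda J\langle e_j,x\rangle e_j\Big)-W(x)\Big].$$
Suppose that $W$ is $C^1$ away from $0$. As $J\to\infty$, the last term converges uniformly on the sphere to $-\lambda\langle x,\nabla W(x)\rangle$, which equals $-\lambda sW(x)$ by homogeneity.

For $\mathcal D\cup O\mathcal D$, the same identity holds with $P_{\mathcal U\cup O\mathcal U}$ in place of $P_{\mathcal U}$, and with the last term averaged over the bases $(e_j)$ and $(Oe_j)$. Its limit is unchanged.

For large $J$, we thus have $P_{\mathcal D}W_0<W_0$ and $P_{\mathcal D\cup O\mathcal D}W_1>W_1$ on the sphere. Lemma 5 concludes the proof. ∎

## C Proofs

### C.1 Proof of Theorem 3

We first find a small gain over one prime field, and then amplify it. Amplification by products is standard in the majorant problem [Bac73, BR08]. The averaging that we combine with it follows the moment criterion for multiplicative cascades [KP76].

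**Step 1: one prime.** Let $\ell>m$ be prime. Identify $\mathbb F_\ell^{m+1}$ with the polynomials of degree at most $m$, and let $Q$ be uniform in this space. For a function $h:\mathbb F_\ell\to\mathbb F_\ell$, put
$$R_h(Q):=\#\{t\in\mathbb F_\ell:Q(t)=h(t)\}.$$
Each $Q(t)$ is uniform, so $\mathbb ER_h=1$. A non-zero $Q$ has at most $m$ roots, and $Q=0$ has probability $\ell^{-m-1}$. Therefore
$$\mathbb ER_0^\gamma\le m^{\gamma-1}\,\mathbb ER_0+\ell^{\gamma-m-1}=m^{\gamma-1}+o(1)\qquad(\ell\to\infty). \tag{4}$$

If $h$ is a uniformly random function, independent of $Q$, then $R_h(Q)$ is binomial with parameters $\ell$ and $1/\ell$. Hence some fixed $h_\ell$ makes $\mathbb ER_{h_\ell}^\beta$ at least the $\beta$-th moment of this binomial law. Let $\xi$ be Poisson with mean 1. By Fatou's lemma,
$$\liminf_{\ell\to\infty}\mathbb ER_{h_\ell}^\beta\ \ge\ \mathbb E\xi^\beta=\mathbb E(1+\xi)^{\beta-1}\ >\ m^{\beta-1}. \tag{5}$$
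For $m=1$, the last inequality holds because $\beta>1$. For $m=2$, it is the strict Jensen inequality, since $\beta-1>1$ and $\mathbb E(1+\xi)=2$.

By (4) and (5), there are constants $m<\theta_0<\theta_1$ such that all sufficiently large primes satisfy
$$\mathbb ER_0^\gamma\le\theta_0^{\gamma-1},\qquad\mathbb ER_{h_\ell}^\beta\ge\theta_1^{\beta-1}. \tag{6}$$

**Step 2: amplification.** Let $r\ge1$ be an integer and let $L=\lceil\theta_0^r\rceil$, so that $\theta_0^r\le L\le2\theta_0^r$. Choose distinct primes $\ell_{ij}$ satisfying (6), for $i\le L$ and $j\le r$. Let $N$ be their product. By the Chinese remainder theorem,
$$\Gamma=(\mathbb Z/N\mathbb Z)^{m+1}\cong\prod_{i,j}\mathbb F_{\ell_{ij}}^{m+1}.$$
A uniform element of $\Gamma$ is thus a family $(Q_{ij})$ of independent uniform polynomials.

Let $T$ consist of the tuples $t=(i,t_1,\dots,t_r)$ with $i\le L$ and $t_j\in\mathbb F_{\ell_{ij}}$. Define
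$$H_t=\{Q_{ij}(t_j)=0\text{ for all }j\le r\},\qquad c_t+H_t=\{Q_{ij}(t_j)=h_{\ell_{ij}}(t_j)\text{ for all }j\le r\}.$$
The second set is non-empty, so it is indeed a coset of the first. Summing over $t$ gives
$$S_0=\sum_{i=1}^L\prod_{j=1}^rR_0(Q_{ij}),\qquad S_1=\sum_{i=1}^L\prod_{j=1}^rR_{h_{\ell_{ij}}}(Q_{ij}).$$

The $L$ summands of $S_0$ are independent and have mean 1. By Lemma 3 and (6),
$$\mathbb ES_0^\gamma\le C_\gamma\big(L^\gamma+L\theta_0^{r(\gamma-1)}\big)\le2C_\gamma L^\gamma.$$
On the other hand, $x\mapsto x^\beta$ is superadditive on $[0,\infty)$, so
$$\mathbb ES_1^\beta\ge L\theta_1^{r(\beta-1)}\ge L^\beta\Big(\tfrac12(\theta_1/\theta_0)^r\Big)^{\beta-1}.$$
Hence $\|S_1\|_\beta/\|S_0\|_\gamma\to\infty$ as $r\to\infty$. ∎

### C.2 Proof of Theorem 2

**Part (a).** We recall the proof of the formula for even moments. Let $\mathbf T_\mu=\int M_a^{\otimes2m}\,\mu(da)$. This matrix is symmetric, and independence gives $\mathbb E\,\Pi_k^{\otimes2m}=\mathbf T_\mu^k$.

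Let $\omega=(\sum_je_j\otimes e_j)^{\otimes m}$. Then $\|\omega\|^2=d^m$, and $\langle\omega,\Pi^{\otimes2m}\omega\rangle$ is the $2m$-th power of the Frobenius norm of $\Pi$. Consequently,
$$\|\mathbf T_\mu\|^k=\|\mathbf T_\mu^k\|\le\mathbb E\|\Pi_k\|^{2m}\le\langle\omega,\mathbf T_\mu^k\omega\rangle\le d^m\|\mathbf T_\mu\|^k,$$
and so
$$\kappa_{2m}(\mu)=\|\mathbf T_\mu\|. \tag{7}$$
In particular, $\kappa_{2m}$ is convex in $\mu$. The empirical law of $\mathcal D\cup\mathcal D'$ is a convex combination of those of $\mathcal D$ and $\mathcal D'$, which proves (a).

**Part (b).** Apply Theorem 3 with $\beta=p/2$, $\gamma=q/2$ and a large $K$. Let $\mathbb R^d$ have an orthonormal basis $e(t,C)$, indexed by $t\in T$ and cosets $C\in\Gamma/H_t$. Let $O$ be the permutation of this basis given by $Oe(t,C)=e(t,c_t+C)$. For a scale $\tau>0$, define
$$u_{w,\sigma}:=\tau\sum_{t\in T}\sigma_t\,e(t,w+H_t),\qquad w\in\Gamma,\ \sigma\in\{\pm1\}^T.$$
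Let $\mathcal U$ be the multiset of these vectors, and let $\mathcal V=O\mathcal U$. Averaging $\sigma_tu_{w,\sigma}$ over $\sigma$ gives $\tau e(t,w+H_t)$, so both $\mathcal U$ and $\mathcal V$ span $\mathbb R^d$. Moreover,
$$\langle u_{w,\sigma},u_{w',\sigma'}\rangle=\tau^2\sum_t\sigma_t\sigma'_t\,\mathbf 1_{H_t}(w-w'),$$
$$\langle u_{w,\sigma},Ou_{w',\sigma'}\rangle=\tau^2\sum_t\sigma_t\sigma'_t\,\mathbf 1_{c_t+H_t}(w-w').$$

Let $U$ and $V$ be uniform on $\mathcal U$ and $\mathcal V$. If one of the two indices above is fixed and the other is uniform, then $(w-w',\sigma\sigma')$ is uniform. Hence the quantities
$$A:=\|\langle U,u\rangle\|_q,\qquad B:=\|\langle V,u\rangle\|_p=\|\langle U,v\rangle\|_p$$
do not depend on $u\in\mathcal U$ or $v\in\mathcal V$. Lemma 2, applied conditionally on $w-w'$, gives
$$A\le C_q\tau^2\|S_0\|_{q/2}^{1/2},\qquad B\ge\tau^2\|S_1\|_{p/2}^{1/2}.$$
Choose $\tau$ so that $A=1$. Then $B\ge\sqrt K/C_q$. We now verify (3) with $\lambda=2^q$.

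*First inequality.* The function $\nu(x)=\|\langle U,x\rangle\|_q$ is a norm, and it equals 1 on $\mathcal U$. Thus $\nu(M_ux)\le\nu(x)+|\langle u,x\rangle|$ for $u\in\mathcal U$. Put $W_0=\nu^q$. Minkowski's inequality gives
$$P_{\mathcal U}W_0\le2^qW_0<(1+\lambda q)W_0 .$$

*Second inequality.* Put $W_{\mathcal U}(x)=\mathbb E|\langle U,x\rangle|^p$, $W_{\mathcal V}(x)=\mathbb E|\langle V,x\rangle|^p$ and $W_1=W_{\mathcal U}+W_{\mathcal V}$. Since $\langle v,u\rangle\langle u,x\rangle=\langle v,x\rangle-\langle v,M_ux\rangle$, we have
$$|\langle v,M_ux\rangle|^p\ge2^{-p}|\langle v,u\rangle|^p|\langle u,x\rangle|^p-|\langle v,x\rangle|^p.$$
Averaging over $v\in\mathcal V$ and then over $u\in\mathcal U$ yields
$$P_{\mathcal U}W_{\mathcal V}\ge(B/2)^pW_{\mathcal U}-W_{\mathcal V}.$$
The same holds with $\mathcal U$ and $\mathcal V$ exchanged. Therefore
$$P_{\mathcal U\cup\mathcal V}W_1\ge\tfrac12\big(P_{\mathcal U}W_{\mathcal V}+P_{\mathcal V}W_{\mathcal U}\big)\ge\tfrac12\big((B/2)^p-1\big)W_1.$$
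For large $K$, this exceeds $(1+\lambda p)W_1$. Lemma 6 now gives (b).

**Part (c).** We may assume that $1\le q<2$. Let $\Lambda=\sqrt{d+1}$ and $J=\lceil2\Lambda^q\rceil$. For each $j\le d$, take one *large* feature $\sqrt{1+\Lambda}\,e_j$ and $J$ *small* features $e_j/\sqrt2$. These multiply the $j$-th coordinate by $-\Lambda$ and by $1/2$, respectively. Let $\mathcal D$ be their double labelling.

For $W(x)=\sum_j|x_j|^q$,
$$d(1+J)(P_{\mathcal D}W-W)=\big(\Lambda^q-1-J(1-2^{-q})\big)W.$$
The right-hand side is negative on the sphere, so $\alpha(\mathcal D)>q$ by Lemma 5.

Take $O$ from Lemma 4 and a unit vector $x$. Let $v$ be a vector of either basis $(e_j)$ or $(Oe_j)$. For a large feature $a$ along $v$,
$$\log\|M_ax\|=\tfrac12\log\big(1+d\langle v,x\rangle^2\big)\ge0.$$
For a small feature $a$ along $v$, concavity of the logarithm gives
$$\log\|M_ax\|=\tfrac12\log\big(1-\tfrac34\langle v,x\rangle^2\big)\ge-\langle v,x\rangle^2\log2.$$

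In one of the two bases, $\sum_v|\langle v,x\rangle|\ge c\sqrt d$. The terms below $c/(2\sqrt d)$ contribute at most $c\sqrt d/2$ to this sum. By Cauchy–Schwarz, at least $c^2d/4$ terms are then at least $c/(2\sqrt d)$. For a uniform feature $a$ of $\mathcal D\cup O\mathcal D$, it follows that
$$2d(1+J)\,\mathbb E\log\|M_ax\|\ge\frac{c^2d}8\log\Big(1+\frac{c^2}4\Big)-2J\log2.$$
Since $J=O(d^{q/2})=o(d)$, the right-hand side is positive for large $d$.

For such $d$, there is $\delta>0$ with $\mathbb E\log\|M_ax\|\ge\delta$ for all unit vectors $x$. All the matrices are invertible, so iterating gives $\mathbb E\log\|\Pi_kx\|\ge k\delta$. The Lyapunov exponent is therefore positive, and Lemma 1 rules out a stationary distribution. Jensen's inequality also gives $\kappa_s\ge e^{s\delta}$ for all $s>0$, so $\alpha(\mathcal D\cup O\mathcal D)=0$.

**The value of $\Psi$.** The lower bound is trivial for $s<2$ and follows from (a) otherwise. Equality for $s<2$ follows from (c). For $2m\le s<2m+2$ with $m\in\{1,2\}$, apply (b) with $q\in(s,2m+2)$ and let $p\downarrow2m$. ∎

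### C.3 Proof of Corollary 1

Apply Theorem 3 with $\beta=p/2$ and $\gamma=q/2$. On $\Gamma\times\mathbb T^T$, define
$$F_0(w,\vartheta)=\sum_t\mathbf 1_{H_t}(w)\,\mathrm e(\vartheta_t),\qquad F_1(w,\vartheta)=\sum_t\mathbf 1_{c_t+H_t}(w)\,\mathrm e(\vartheta_t).$$
The indicator of a subgroup has non-negative Fourier coefficients, and translation preserves their moduli. Different values of $t$ occupy different frequencies. Hence $|\hat F_1|=\hat F_0$. By Lemma 2, $\|F_1\|_p/\|F_0\|_q\ge\sqrt K/C_q$.

We move this pair to $\mathbb T$ in three steps. Each step preserves the relation between the Fourier coefficients.

1. On $\mathbb T^{m+1}$, let $\Delta(x)=\prod_{j=1}^{m+1}\max(1-2N|x_j|,0)$, which has $\hat\Delta\ge0$. Replace $F_i$ by $\sum_wF_i(w,\vartheta)\Delta(x-w/N)$. The translates of $\Delta$ do not overlap, so each $L^s$ norm is multiplied by $(s+1)^{-(m+1)/s}$. This factor does not depend on $K$.
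2. Replace the resulting continuous functions by Fejér means of high order. These are trigonometric polynomials with almost the same norms.
3. Restrict them to the curve $x\mapsto(x,bx,b^2x,\dots)$ for a large integer $b$. Distinct frequencies stay distinct. The norms converge as $b\to\infty$, because each non-trivial character eventually has mean zero on the curve.

This gives polynomials $G_0,G_1$ on $\mathbb T$ with $|\hat G_1|=\hat G_0$ and with $\|G_1\|_p/\|G_0\|_q$ as large as we wish.

To deduce (W), we follow [BR08]. Choose $x_0\in E$ and $\delta>0$ so that the arcs of radius $\delta$ around $0$, $x_0$ and $-x_0$ are disjoint, and the last two lie in $E$. Let $\chi(x)=\max(1-|x|/\delta,0)$. For a positive integer $b$, put
$$\Phi(x)=2\chi(x)G_0(bx)+\chi(x-x_0)G_1(b(x-x_0))+\chi(x+x_0)\overline{G_1(-b(x+x_0))}.$$
Its Fourier coefficients are
$$\hat\Phi(n)=2\sum_j\hat\chi(n-bj)\Big[\hat G_0(j)+\operatorname{Re}\big(\mathrm e(-nx_0)\hat G_1(j)\big)\Big]\ge0.$$
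We have $\|\Phi\,\mathbf 1_{\mathbb T\setminus E}\|_q\le2\|G_0\|_q$, while $\liminf_{b\to\infty}\|\Phi\|_p\ge\|\chi\|_p\|G_1\|_p$. The function $\chi$ depends only on $E$. Taking $K$ large, then $b$ large, and then a Fejér mean of $\Phi$ proves (W). ∎

### C.4 Proof of Theorem 4

The kernel $|\langle u,v\rangle|^s$ is not positive definite when $s$ is not an even integer. We exhibit this with regular polygons, which also appear as minimizers of frame energies [BGM+19].

Let $2m<s<2m+2$, where $m\ge0$ is an integer, and let $L=m+2$. For $0\le j<2L$, let $v_j$ be the unit vector at angle $\pi j/(2L)$. Let $O$ be the rotation by $\pi/(2L)$. Define two functions in $\mathcal H_s$ by
$$W_{\rm e}(x)=\frac1L\sum_{j\text{ even}}|\langle v_j,x\rangle|^s,\qquad W_{\rm o}(x)=\frac1L\sum_{j\text{ odd}}|\langle v_j,x\rangle|^s.$$
By symmetry, $W_{\rm e}(v_j)$ takes one value $A$ for even $j$ and one value $B$ for odd $j$. For $W_{\rm o}$, the two values are exchanged.

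We claim that $A<B$. Put $t_j=\cos^2(\pi j/(2L))$, and consider the functional
$$\mathcal L\varphi=\sum_{j=0}^{2L-1}(-1)^j\varphi(t_j).$$
It involves the $L+1$ distinct nodes $1=t_0>\dots>t_L=0$. A polynomial of degree less than $L$ in $t_j$ is a combination of the sequences $e^{i\pi jn/L}$ with $|n|<L$, and these are orthogonal to $(-1)^j$. So $\mathcal L$ vanishes on such polynomials, and is therefore a multiple of the divided difference at these nodes. Comparing the coefficients of $\varphi(1)$ shows that the multiple is positive.

Take $\varphi(t)=t^{s/2}$, so that $\mathcal L\varphi=L(A-B)$. By the mean value theorem for divided differences, this has the sign of $\varphi^{(L)}$ at some point of $(0,1)$. That is the sign of $\prod_{i=0}^{m+1}(s/2-i)$, which is negative. This proves the claim.

Now let $\mathcal U=\{\sqrt\Lambda\,v_j:j\text{ even}\}$. For $W\in\mathcal H_s$ and a unit vector $v$,
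$$\Lambda^{-s}W\big(x-\Lambda\langle v,x\rangle v\big)\to|\langle v,x\rangle|^sW(v)\qquad(\Lambda\to\infty),$$
uniformly on the unit circle. With $W_0=W_{\rm e}$ and $W_1=W_{\rm e}+W_{\rm o}$, we obtain
$$\Lambda^{-s}P_{\mathcal U}W_0\to AW_0,\qquad\Lambda^{-s}P_{\mathcal U\cup O\mathcal U}W_1\to\frac{A+B}2W_1.$$
For large $\Lambda$, condition (3) therefore holds with $p=q=s$ and $1+\lambda s=\Lambda^s(3A+B)/4$. Lemma 6 concludes the proof. ∎

### C.5 Proofs of Propositions 1–3

*Proof of Proposition 1.* Suppose that $\kappa_s<1$, and let $(a_k,y_k)$ be i.i.d. uniform on $\mathcal D$. The terms of the series $\sum_{k\ge1}M_{a_1}\cdots M_{a_{k-1}}y_ka_k$ have geometrically decaying $s$-th moments. The series thus converges in $L^s$, and its law is stationary.

Conversely, let $\pi$ be stationary with finite $s$-th moment. Every update maps the support of $\pi$ into itself, so the affine hull of this support is $\mathbb R^d$. Start two chains independently from $\pi$, and drive them with the same data points. Then $X_k-X_k'=\Pi_kY$, where $Y=X_0-X_0'$ is independent of $\Pi_k$, and
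$$c_0:=\min_{\|v\|=1}\mathbb E|\langle v,Y\rangle|^s>0.$$
Taking $v$ to be a top right singular vector of $\Pi_k$ gives
$$c_0\,\mathbb E\|\Pi_k\|^s\le\mathbb E\|X_k-X_k'\|^s.$$
By Lemma 1, $X_k-X_k'\to0$ almost surely. The variables $\|X_k-X_k'\|^s$ are uniformly integrable, because $X_k$ and $X_k'$ both have law $\pi$. Hence $\mathbb E\|\Pi_k\|^s\to0$, and so $\kappa_s<1$. ∎

*Proof of Proposition 2.* By (7), $\kappa_{2m}(\mathcal D_n)=\|\mathbf T_n\|$, where $\mathbf T_n=n^{-1}\sum_{i\le n}M_{a_i}^{\otimes2m}$. The matrix $\mathbf T_{n+1}$ is the average of its $n+1$ leave-one-out versions, and each of these has the law of $\mathbf T_n$. Hence $\mathbb E\|\mathbf T_{n+1}\|\le\mathbb E\|\mathbf T_n\|$. By the law of large numbers, $\mathbf T_n\to\mathbf T_\mu$ in $L^1$, which identifies the limit. ∎

*Proof of Proposition 3.* The update with data point $z$ is $x\mapsto z\,(1+\Lambda\max(-zx,0))$. Its value has the sign of $z$, so two consecutive updates with the same $z$ lead to the minimizer $x=z$.

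On the union, let $z_k$ be the point drawn at step $k$. For $k\ge2$,
$$|X_k|=1+\Lambda|X_{k-1}|\,\mathbf 1\{z_k\ne z_{k-1}\}.$$
These indicators are independent fair coins. In stationarity, $|X|$ therefore has the law of $1+\Lambda+\dots+\Lambda^G$, where $\mathbb P(G\ge j)=2^{-j}=\Lambda^{-\alpha j}$. This gives $\mathbb P(|X|>t)\asymp t^{-\alpha}$. ∎
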